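# Energy and power regret bounds for XNOR-nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binarized networks make prediction cheap, but how much accuracy does a given budget buy? We answer this question for online classification with the cross-entropy loss. Suppose that a prediction may use at most $S$ bits of the model (a power budget) and $E$ bits on average (an energy budget). The competitors are all real-valued ReLU networks, of any width and depth, whose spectral complexity is at most $B$. For two classes, the minimax regret after $T$ rounds is, up to logarithmic factors,
$$T\,\min\Big\{1,\ \frac{B}{\sqrt T}+\frac{B}{\sqrt S}+\frac{B^2}{E}\Big\}.$$
The result has two parts: (1) a regret bound for a Gibbs posterior over sums of sparse XNOR-nets, valid also for convolutional networks and any number of classes, and (2) a matching lower bound for every inference procedure, binarized or not, including those that adapt their computation to the input. Power and energy therefore have different exponents. An excess loss $\delta$ costs $B^2/\delta^2$ bits with a network of fixed size, and $B^2/\delta$ bits on average when the size is drawn at random.

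## 1 Introduction

Convolutional neural networks (CNNs) are expensive to evaluate, both in arithmetic and in memory traffic [1]. XNOR-nets [2, 3] reduce both costs by replacing real inner products with rescaled bitwise ones. Other approaches search for an architecture that meets a budget [4], or stop the computation early on easy inputs [5]. Chee and Loustau [6] proposed to study light architectures with PAC-Bayesian regret bounds. Their stated long-term goal is an algorithm with a provable trade-off between accuracy and power or energy consumption. Their bound for XNOR-nets does not yet give such a trade-off. It compares the learner with binarized networks only, it grows with the number of binary weights, and it does not limit the cost of the network that is deployed.

Compression theory gives part of the picture. Norm-bounded networks have small approximations [7, 8], and wide networks can be pruned and quantized [9]. For instance, the sampling argument of [8] reaches accuracy $\delta$ with order $\delta^{-2}$ neurons per layer, hence order $\delta^{-4}$ real weights. For linear predictors and smooth losses, order $\delta^{-1}$ non-zero weights suffice [10]. The closest earlier work is that of Daniely and Granot. As a route to generalization bounds, they control the expected description length of unbiased random approximations, for smooth activations at fixed depth [11] and for Lipschitz activations with one hidden layer [12]. Norm-based generalization bounds [13, 14] and regret bounds for neural networks [15, 16] do not constrain the cost of the predictor. To our knowledge, no matching upper and lower bounds on the price of accuracy were known for norm-bounded ReLU networks.

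We obtain such bounds. They show that power and energy must be treated separately: the peak size of the predictor governs its bias, and the average size governs its variance. Our algorithm usually deploys a small XNOR-net and occasionally adds a much larger correction. We prove that this heavy-tailed behaviour is necessary.

The upper bound rests on a binarization of deep CNNs with about $\delta^{-2}$ binary weights, whatever their width. It combines neuron sampling [8], randomized Hadamard rotations [17] and multilevel Monte Carlo [18] inside each layer, in such a way that the costs of the layers add. We then randomize the accuracy level, in the spirit of Rhee and Glynn [19] and of [11, 12]. The lower bound is a relative of the Gap-Hamming theorem [20]. It needs a Fourier decay estimate of the type proved by Rao and Yehudayoff [21], which we derive from Beckner's inequality [22].

Our budgets concern inference. As in [6], we do not claim that the posterior can be computed efficiently. The conversion of an already trained network (Theorem 3.2) does take polynomial time.

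## 2 Context and notations

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\log$ is in base 2, and $\sigma(z)=\max(z,0)$. The letters $c,C$ denote positive absolute constants that may change from line to line. A power of two is a number $2^e$ with $e\in\mathbb Z$.

### 2.1 Deep nets architectures

**Real-valued networks.** A signal with $n$ channels and $P$ positions is a matrix $h\in\mathbb R^{n\times P}$. Inputs are signals $x\in\mathbb R^{n_0\times P_0}$ with $\|x\|\le1$. For each depth $L$ we fix linear maps
$$\Pi_l:\mathbb R^{P_{l-1}}\to\mathbb R^{q_l\times P_l},\qquad \|\Pi_lv\|\le\|v\|,\qquad l=1,\dots,L,$$
with $P_L=1$. Applying $\Pi_l$ to each channel of $h$ and stacking the results gives $\Pi_lh\in\mathbb R^{nq_l\times P_l}$, whose columns we call patches. For a convolution with $q$ taps, $\Pi_lh$ is the usual Toeplitz matrix divided by $\sqrt q$. Strides, average pooling, flattening and normalized graph adjacency operators also fit this form. Fully connected networks have $P_l=q_l=1$.

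A network $\mathbf w=(W_1,\dots,W_L)$ with $K$ classes computes the logits
$$z_1=W_1\Pi_1x,\qquad z_{l+1}=W_{l+1}\Pi_{l+1}\sigma(z_l),\qquad f_{\mathbf w}(x)=z_L\in\mathbb R^K .$$
The depth and the numbers of hidden channels are arbitrary. Let $\rho_l>0$ be the operator norm of $h\mapsto W_l\Pi_lh$, and let $r_l=\|W_l\|^2/\rho_l^2\ge1$. For a fully connected layer, $r_l$ is the stable rank. Put $r_{L+1}=K$. The *spectral complexity* of $\mathbf w$ is the following variant of the quantities used in [8, 13]:
$$\mathcal C(\mathbf w)=\rho\,A^{3/2},\qquad \rho=\prod_{l=1}^L\rho_l,\qquad A=\sum_{l=1}^L(r_lr_{l+1})^{1/3}.\tag{1}$$
Note that $\|f_{\mathbf w}(x)\|\le\rho\le\mathcal C(\mathbf w)$.

**XNOR-nets.** Our binarized networks share a random *seed* $\omega$, independent of the data. Independently for each layer index $l$ and patch dimension $N$, the seed contains the following independent variables:

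- a uniform vector $\xi\in\{\pm1\}^N$;
- uniform rows $H_1,H_2,\dots$ of the $\pm1$ Walsh–Hadamard matrix of order $2^{\lceil\log N\rceil}$, cut to their first $N$ entries;
- uniform variables $U_1,U_2,\dots$ in $[-1,1]$.

Let $\zeta_b$ be the entrywise product of $H_b$ and $\xi$. Given a parameter $\Lambda$, the bitwise product of binary weights $\beta\in\{\pm1\}^j$ with a patch $v\in\mathbb R^N$ is
$$\beta\oplus v=\frac{\|v\|}{j}\sum_{b=1}^j\beta_b\,\mathrm{sign}\big(\langle\zeta_b,v\rangle+\Lambda\|v\|U_b\big).\tag{2}$$
This is an XNOR-bitcount rescaled by the norm of the patch. Unlike in [2, 3], a fixed rotation and a dither precede the sign. On a matrix of patches, $\oplus$ acts column by column.

A hidden layer has parameters $(\alpha,D,s)$, which are powers of two with $1\le D\le s$. Its channels form groups $k=0,\dots,J$, where $J=\log(s/D)$. Group $k$ has $m_k=s/(2^kD)$ channels, each with its own $\beta\in\{\pm1\}^{2^kD}$. On input $h$, such a channel outputs
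$$\frac{\alpha(k+1)}{\sqrt{m_k}}\Big[\sigma(\beta\oplus\Pi_lh)-\sigma(\beta^-\oplus\Pi_lh)\Big].\tag{3}$$
Here $\beta^-$ is the first half of $\beta$, and the second term is omitted for $k=0$. The layer is sparse: most channels read few bits, and there are only $(J+1)s$ binary weights in all. The last layer outputs $\alpha_i\,(\beta_i\oplus\Pi_Lh)$ for $i=1,\dots,K$, with $\beta_i\in\{\pm1\}^j$. The numbers $\Lambda$, $j$ and $\alpha_i$ are also powers of two.

We encode an XNOR-net $g$ by its depth in unary, then each exponent $e$ of its parameters in $|e|+2$ bits, then its binary weights. This code is prefix-free, and its length is the *size* $|g|$. The net $g=0$ has depth 0 and size 1.

The size also controls arithmetic. Per position, $g$ performs at most $|g|$ XNORs and $O(q|g|\log(2q|g|))$ other operations, where $q=\max_lq_l$. This count leaves out the rotation and normalization of the input patches, which are the same for all nets.

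### 2.2 PAC-Bayesian theory

Online PAC-Bayesian algorithms draw their predictor from a Gibbs measure whose exponent is the cumulative loss plus a quadratic correction [23, 6]. We make two changes. The measure lives on differences of nets, as in chaining algorithms [24]. It is also left unnormalized [25], so that it describes the intensity of a random sum.

An *atom* is a triple $\theta=(e,g,g')$, where $e\in\mathbb Z$ and $g,g'$ are XNOR-nets. Its size is $|\theta|=|e|+3+|g|+|g'|$, and it computes
$$\varphi_\theta(x)=\mathrm{Proj}\big(2^e(g(x)-g'(x))\big),$$
where $\mathrm{Proj}$ is the projection onto the unit ball of $\mathbb R^K$. Kraft's inequality gives $\sum_\theta2^{-|\theta|}\le1$.

An *ensemble* $G$ is a finite list of atoms, and it computes their sum. With one flag bit before each atom and one at the end, it has a prefix-free description of length $|G|=1+\sum|\theta|$.

For a measure $\mu$ on finitely many atoms, write $\mu[F]=\sum_\theta\mu(\theta)F(\theta)$. The random ensemble $\mathrm{Draw}(\mu)$ is obtained by stratified sampling. Sort the atoms by decreasing size, and give them consecutive intervals of lengths $\mu(\theta)$, starting from 0. For each integer $j\ge0$, draw an independent uniform point in $[j,j+1)$, and append the atom whose interval contains it, if there is one.

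### 2.3 Supervised online learning

The loss is the cross-entropy $\mathcal H(y,z)=-\ln\mathrm{softmax}(z)_y$. It is convex in $z$, its gradient has norm at most 2, and its Hessian is at most the identity. The data $(x_t,y_t)_{t\le T}$ form an arbitrary deterministic sequence.

To state lower bounds we need a notion of cost that applies to every method. A *learner* consists of a memory and a processor, which share randomness independent of the data. The memory knows all past examples. The processor keeps nothing from earlier rounds. Both have unlimited computing power. At round $t$:

- the processor receives $x_t$;
- the processor and the memory exchange $N_t$ bits in a two-party protocol [26];
- the processor outputs logits $\hat z_t$, and then $(x_t,y_t)$ is given to the memory.

Weights that are read and addresses that are sent both count towards $N_t$. The model thus covers pruned and quantized networks, early exits, mixtures of experts and lookup tables. Deploying an ensemble $G_t$ is the special case in which the memory sends its description, so that $N_t=|G_t|$.

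A learner has *power* $S$ and *energy* $E$ if, on every sequence,
$$\max_tN_t\le S\qquad\text{and}\qquad\frac1T\sum_{t=1}^T\mathbb EN_t\le E .$$
Its regret against $\mathbf w$ is $\sum_t\mathbb E\,\mathcal H(y_t,\hat z_t)-\sum_t\mathcal H(y_t,f_{\mathbf w}(x_t))$.

> **Algorithm 1** (Gibbs posterior under budgets $E$ and $S$)
>
> **init.** Draw the seed. Let $\Theta=\{\theta:|\theta|\le S/2\}$, $\lambda=1/18$, $\kappa_0=1$ and $Q_0\equiv0$.
>
> **repeat** for $t=1,2,\dots$
>
> 1. Let $\mu_t(\theta)=\exp\{-\kappa_t|\theta|-\lambda Q_{t-1}(\theta)\}$ on $\Theta$, where $\kappa_t\ge\kappa_{t-1}$ is the smallest value such that $\mu_t[\,|\theta|\,]\le E/4$.
> 2. Deploy $G_t=\mathrm{Draw}(\mu_t)$ and predict $G_t(x_t)$.
> 3. Observe $y_t$. Let $\gamma_t$ be the gradient of $\mathcal H(y_t,\cdot)$ at $\mu_t[\varphi_\theta(x_t)]$.
> 4. Set $Q_t(\theta)=Q_{t-1}(\theta)+\langle\gamma_t,\varphi_\theta(x_t)\rangle+\|\varphi_\theta(x_t)\|^2$.

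The multiplier $\kappa_t$ is the current price of one bit. It rises whenever the posterior would overspend.

## 3 Energy and power regret bounds for CNNs

Section 3.1 gives the guarantees for XNOR-nets. Section 3.2 shows that no inference procedure does better, up to logarithms. All proofs are in Section 4.

### 3.1 Regret bound for classification

For budgets $4\le E\le S$, put $\ell=\log(2S)$ and
$$\mathrm{pen}(\mathbf w)=\frac{\mathcal C(\mathbf w)\,\ell^3}{\sqrt S}+\frac{\mathcal C(\mathbf w)^2\,\ell^6}{E}.\tag{4}$$

**Theorem 3.1.** *Let $4\le E\le S\le T$. On every sequence, Algorithm 1 satisfies $|G_t|\le S$ and $\mathbb E|G_t|\le E$ at each round, and*
$$\sum_{t=1}^T\mathbb E\,\mathcal H(y_t,G_t(x_t))\le\inf_{\mathbf w}\Big\{\sum_{t=1}^T\mathcal H(y_t,f_{\mathbf w}(x_t))+C\,T\,\mathrm{pen}(\mathbf w)\Big\}+18 .$$
*The infimum is over all real-valued networks, of all depths and widths.*

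**Remark 1.** The penalty has no explicit dependence on the number of weights, the number of channels or the size of the input. This addresses the dependence on the network size noted in [6, Remark 5]. The algorithm needs to know neither $T$ nor $\mathcal C(\mathbf w)$.

The same penalty is the price of converting one given network.

**Theorem 3.2.** *Let $4\le E\le S$. For every network $\mathbf w$ there is a random ensemble $G$, with $|G|\le S$ and $\mathbb E|G|\le E$, such that for every input $x$ and label $y$,*
$$\mathbb E\,\mathcal H(y,G(x))\le\mathcal H(y,f_{\mathbf w}(x))+C\,\mathrm{pen}(\mathbf w).$$

**Remark 2.** The construction uses no data. Given the norms $\rho_l$, it takes time polynomial in $S$ and in the dimensions of $\mathbf w$. It can therefore follow any training method.

### 3.2 Optimality of sparse XNOR-nets

In this section $K=2$ and networks are fully connected. The next theorem bounds the regret of any learner that seldom uses more than $s$ bits.

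**Theorem 3.3.** *There is an absolute constant $c_0\in(0,2^{-9}]$ with the following property. Let $s\ge32$ be an integer, let $B>0$, and suppose that*
$$\varepsilon=\frac{c_0B}{\sqrt s\,\log s},\qquad\max\{\varepsilon,1/s\}\le\tau\le2^{-9}.$$
*Consider a learner on inputs of dimension $4s+1$ such that $\sum_t\mathbb P(N_t>s)\le\tau T$ on every sequence. Then there are a sequence and a network $\mathbf w$, with one hidden layer and $\mathcal C(\mathbf w)\le B$, for which its regret is at least $2^{-13}\,T\varepsilon^2/\tau$.*

Let $R_T(B,E,S)$ be the minimax regret of learners with energy $E$ and power $S$ against the class $\{\mathcal C(\mathbf w)\le B\}$, maximized over the input dimension.

**Corollary 3.4.** *Let $B\ge1$, $T\ge4$ and $4\le E\le S$. Then*
$$\frac{c}{\log^2T}\ \le\ \frac{R_T(B,E,S)}{T\min\big\{1,\ B/\sqrt T+B/\sqrt S+B^2/E\big\}}\ \le\ C\log^6T .$$
*The upper bound is attained by ensembles of XNOR-nets.*

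**Remark 3.** Ignore logarithms, and let $B/\sqrt T\le\delta\ll1$. A regret of $\delta$ per round requires power $B^2/\delta^2$ and energy $B^2/\delta$, and Algorithm 1 meets both budgets at once. A network of fixed size has $E=S$, so it spends $1/\delta$ times more energy than necessary. In particular, the unconstrained rate $B\sqrt T$ needs a peak size of order $T$, but an average size of only $B\sqrt T$.

**Remark 4.** Theorem 3.3 also forces the tail of the size. Suppose that a learner guarantees regret $\delta T$ in every dimension, and take $\tau=2^{-14}\varepsilon^2/\delta$. Up to logarithms, for each $s$ between $B^2/\delta$ and $B^2/\delta^2$, some sequence makes it use more than $s$ bits on a fraction $B^2/(\delta s)$ of the rounds. By Markov's inequality, Algorithm 1 matches this $1/s$ tail.

**Remark 5.** The gap between energy and power comes from misspecification, which individual sequences allow. If the labels are drawn from $\mathrm{softmax}(f_{\mathbf w}(x))$, the first-order term of the excess loss vanishes, and Proposition 4.1 below gives the rate $1/S$ at fixed size. Note also that our optimality statements concern the class $\{\mathcal C(\mathbf w)\le B\}$. They do not say that (1) is the best complexity measure for each architecture.

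## 4 Proofs

### 4.1 Proof of the upper bounds

#### 4.1.1 XNOR-nets of fixed size

**Proposition 4.1.** *Let $S\ge1$ and $\ell=\log(2S)$. For every network $\mathbf w$ there is a random XNOR-net $g$, jointly distributed with the seed, such that $|g|\le S$ and, for every input $x$,*
$$\mathbb E\|\rho\,g(x)-f_{\mathbf w}(x)\|^2\le C\,\mathcal C(\mathbf w)^2\,\ell^4/S .$$

Let $\Lambda$ be the power of two with $16\ell\le\Lambda^2<64\ell$. We treat one inner product, then one layer, then the whole network.

Suppose that $\|w\|\le F$. The *$F$-binarization* of $w$ is $\beta_b=\mathrm{sign}(\langle\zeta_b,w\rangle+\Lambda FV_b)$, where the $V_b$ are fresh independent uniform variables in $[-1,1]$.

**Lemma 4.2.** *If $\beta$ is the $F$-binarization of $w$ of length $j\le S$, then for every patch $v$,*
$$\mathbb E\big(\Lambda^2F\,(\beta\oplus v)-\langle w,v\rangle\big)^2\le2\Lambda^4F^2\|v\|^2/j .$$

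*Proof.* By scaling, take $F=\|v\|=1$. Put $X=\langle\zeta_1,w\rangle$ and $Y=\langle\zeta_1,v\rangle$, and let $\bar X,\bar Y$ be these values clipped to $[-\Lambda,\Lambda]$.

Given $\xi$, the quantity $\Lambda^2(\beta\oplus v)$ is an average of $j$ i.i.d. terms of modulus $\Lambda^2$ and mean $\mathbb E[\bar X\bar Y\mid\xi]$. Its conditional variance is at most $\Lambda^4/j$.

The columns of a Hadamard matrix are orthogonal, so $\mathbb E[XY\mid\xi]=\langle w,v\rangle$. The mean squared conditional bias is therefore at most
$$\mathbb E(\bar X\bar Y-XY)^2\le\mathbb E\big[X^2Y^2\,\mathbf 1\{\max(|X|,|Y|)>\Lambda\}\big].$$
Unconditionally, $\zeta_1$ is uniform on the cube. Hence $\mathbb EX^8,\mathbb EY^8\le105$, and the event above has probability at most $4\exp(-\Lambda^2/2)$. By Cauchy–Schwarz, the last display is at most $21\exp(-\Lambda^2/4)\le\Lambda^4/j$. ∎

In the next lemma, $\widehat W$ is the real matrix that is being binarized and $W'$ is the matrix of the following layer.

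**Lemma 4.3.** *Let $\widehat W$ have $n$ rows. Suppose that $h\mapsto W'\Pi_{l+1}h$ is a contraction on signals with $n$ channels, and that $r'=\|W'\|^2\ge1$. Let $F\ge1$ be a power of two with $F^2\ge2\|\widehat W\|^2$. Put $\alpha=\Lambda^2F$ and $D=512\alpha^2$, and let $s\in[D,S]$ be a power of two.*

*One can draw a hidden layer with parameters $(\alpha,D,s)$, together with a matrix $\widehat W'$ satisfying $\|\widehat W'\|^2\le4r'$, so that the following holds. For every fixed input $h$, with $z=\widehat W\Pi_lh$, the output $h'$ of the layer satisfies*
$$\mathbb E\|h'\|^2\le2\|z\|^2+\tfrac12\|h\|^2,\tag{5}$$
$$\mathbb E\big\|\widehat W'\Pi_{l+1}h'-W'\Pi_{l+1}\sigma(z)\big\|^2\le\frac{r'D}{s}\big(4\|z\|^2+\ell\|h\|^2\big).\tag{6}$$

*Proof.* Let $\hat w_i$ be row $i$ of $\widehat W$, and let $W'_{[i]}$ be the block of columns of $W'$ that reads channel $i$. Define a probability vector by
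$$p_i=\frac{\|\hat w_i\|^2}{2\|\widehat W\|^2}+\frac{\|W'_{[i]}\|^2}{2r'} .$$
If $\widehat W=0$, take $p_i=\|W'_{[i]}\|^2/r'$ instead. Indices with $p_i=0$ contribute nothing and are discarded.

For each channel $(k,j)$ of the new layer, where $j\le m_k$, independently draw $I\sim p$. Give the channel the $F$-binarization of $\hat w_I/\sqrt{p_I}$, a vector of norm at most $F$. The block of $\widehat W'$ that reads this channel is
$$\frac{W'_{[I]}}{(k+1)\sqrt{m_kp_I}} .$$
Since $\|W'_{[I]}\|^2/p_I\le2r'$, we get $\|\widehat W'\|^2\le2r'\sum_k(k+1)^{-2}\le4r'$.

Consider one channel. Let $\hat z^{(k)}=\alpha\,(\beta\oplus\Pi_lh)$, computed from its first $2^kD$ weights, and put $\hat z^{(-1)}=0$. Summing Lemma 4.2 over the positions gives
$$\mathbb E\Big[\big\|\hat z^{(k)}-z_I/\sqrt{p_I}\big\|^2\,\Big|\,I\Big]\le v_k:=\frac{2\alpha^2\|h\|^2}{2^kD}=\frac{\|h\|^2}{2^{k+8}},\tag{7}$$
where $z_I$ is channel $I$ of $z$.

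By (3), channel $(k,j)$ outputs $(k+1)\Delta_{k,j}/\sqrt{m_k}$, with $\Delta_{k,j}=\sigma(\hat z^{(k)})-\sigma(\hat z^{(k-1)})$. Now $\sigma$ is 1-Lipschitz, and $\mathbb E\|z_I/\sqrt{p_I}\|^2=\|z\|^2$. So (7) yields
$$\mathbb E\|\Delta_{0,j}\|^2\le2\|z\|^2+2v_0,\qquad\mathbb E\|\Delta_{k,j}\|^2\le6v_k\quad(k\ge1).\tag{8}$$
As $\sum_k(k+1)^22^{-k}=12$, we obtain $\mathbb E\|h'\|^2\le2\|z\|^2+72v_0$. This proves (5).

For (6), write
$$\widehat W'\Pi_{l+1}h'=\sum_{k=0}^J\frac1{m_k}\sum_{j=1}^{m_k}Y_{k,j},\qquad Y_{k,j}=\frac{W'_{[I]}\Pi_{l+1}\Delta_{k,j}}{\sqrt{p_I}} ,$$
where $I$ is the index drawn for channel $(k,j)$. Given the seed, the $Y_{k,j}$ are independent, and $\|Y_{k,j}\|^2\le2r'\|\Delta_{k,j}\|^2$. Moreover $v_k/m_k=v_J$ for every $k$. By (8), the expected conditional variance of the sum is at most
$$4r'\|z\|^2D/s+12(J+1)r'v_J .$$

Given the seed and $I$, the first half of the weights of a channel in group $k$ has the law of the weights of a channel in group $k-1$. The conditional means therefore telescope to $W'\Pi_{l+1}\bar h$, where
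$$\bar h_i=\sqrt{p_i}\;\mathbb E\big[\sigma(\hat z^{(J)})\mid\omega,I=i\big].$$
Since $\sigma(z_i)=\sqrt{p_i}\,\sigma(z_i/\sqrt{p_i})$, Jensen's inequality and (7) give $\mathbb E\|\bar h-\sigma(z)\|^2\le v_J$. The map $W'\Pi_{l+1}$ is a contraction, so the mean squared conditional bias is at most $v_J$.

Adding bias and variance, and using $v_J=D\|h\|^2/(256s)$ and $J+1\le\ell$, proves (6). ∎

*Proof of Proposition 4.1.* By homogeneity of $\sigma$, we may divide each $W_l$ by $\rho_l$ and assume that all $\rho_l=1$. Then $\|W_l\|^2=r_l$, and the pre-activations of the network satisfy $\|z_l\|\le1$.

Let $C_1$ be a large absolute constant. If $S<C_1A^3\ell^4$, the net $g=0$ proves the claim. Assume from now on that $S\ge C_1A^3\ell^4$.

*Construction.* Put $a_l=(r_lr_{l+1})^{1/3}/A$, so that $\sum_la_l=1$. Let $s_l$ be the largest power of two not exceeding $a_lS/(2\ell)$. Since $A\ge(r_lr_{l+1})^{1/3}$,
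$$s_l\ge\frac{a_lS}{4\ell}\ge\frac{C_1}{4}\,r_lr_{l+1}\ell^3.\tag{9}$$
For $l<L$, let $F_l$ be the power of two with $8r_l\le F_l^2<32r_l$. Then $D_l=512\Lambda^4F_l^2\le C\ell^2r_l$, which is at most $s_l$ when $C_1$ is large.

Start from $\widehat W_1=W_1$. For $l=1,\dots,L-1$, apply Lemma 4.3 to $\widehat W_l$ and $W_{l+1}$, with $F_l$ and $s_l$. This produces layer $l$ and a matrix $\widehat W_{l+1}$ with $\|\widehat W_{l+1}\|^2\le4r_{l+1}$, so the lemma applies again at the next step.

For the last layer, let $\hat w_1,\dots,\hat w_K$ be the rows of $\widehat W_L$. Let $F^{(i)}$ be the smallest power of two whose square is at least $\|\hat w_i\|^2+r_L/K$. Then $\sum_i(F^{(i)})^2\le20r_L$. Take $\alpha_i=\Lambda^2F^{(i)}$, and let $\beta_i$ be the $F^{(i)}$-binarization of $\hat w_i$. Its length $j$ is the largest power of two not exceeding $s_L/K$. None of these draws depends on $x$.

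*Size.* There are at most $\ell\sum_ls_l\le S/2$ binary weights. There are $O(L+K)$ parameters, and all of them lie in $[1/S,S]$. Since $L+K\le2A^3$, the rest of the code takes at most $CA^3\ell\le S/2$ bits.

*Error.* Let $h_0=x$, let $h_l$ be the output of layer $l$ of $g$, and put $\tilde z_l=\widehat W_l\Pi_lh_{l-1}$. Let $\eta^2=C_2A^3\ell^4/S$, where the absolute constant $C_2$ is fixed below and does not depend on $C_1$. We take $C_1\ge C_2$, so that $\eta\le1$. We show by induction that
$$\mathbb E\|h_{l-1}\|^2\le16,\qquad\big(\mathbb E\|\tilde z_l-z_l\|^2\big)^{1/2}\le\eta\,(a_1+\dots+a_{l-1}).\tag{10}$$

This is clear for $l=1$. If it holds for some $l<L$, then $\mathbb E\|\tilde z_l\|^2\le4$. The seed of layer $l$ is independent of the earlier layers, so Lemma 4.3 applies conditionally on them. By (5), $\mathbb E\|h_l\|^2\le16$. By (6) and (9),
$$\mathbb E\|\tilde z_{l+1}-W_{l+1}\Pi_{l+1}\sigma(\tilde z_l)\|^2\le\frac{C\ell^3r_lr_{l+1}}{s_l}\le\frac{4C\ell^4A^3a_l^2}{S}\le\eta^2a_l^2,$$
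provided $C_2$ is large. The map $W_{l+1}\Pi_{l+1}\sigma$ is 1-Lipschitz, so Minkowski's inequality gives (10) for $l+1$.

Finally, Lemma 4.2 and (10) give
$$\mathbb E\|g(x)-\tilde z_L\|^2\le C\ell^2r_LK/s_L\le\eta^2a_L^2 .$$
Hence $\mathbb E\|g(x)-f_{\mathbf w}(x)\|^2\le\eta^2$. ∎

#### 4.1.2 Proof of Theorem 3.2

Recall that $\Theta=\{\theta:|\theta|\le S/2\}$ and $4\le E\le S$. The first lemma turns a measure on atoms into a predictor. The second represents a network by such a measure.

**Lemma 4.4.** *Let $\mu$ be a measure on $\Theta$ with $\mu[\,|\theta|\,]\le E/4$, and let $G=\mathrm{Draw}(\mu)$. For every fixed seed, $|G|\le S$, $\mathbb E|G|\le E$, and*
$$\mathbb E\,\mathcal H(y,G(x))\le\mathcal H\big(y,\mu[\varphi_\theta(x)]\big)+\tfrac12\,\mu\big[\|\varphi_\theta(x)\|^2\big].$$

*Proof.* Atom $\theta$ is drawn $\mu(\theta)$ times on average. Hence $\mathbb E|G|\le1+E/4\le E$ and $\mathbb EG(x)=\mu[\varphi_\theta(x)]$.

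The size of the atom located at a point is a non-increasing function on $[0,\infty)$, if we set it to 0 beyond the last interval. So the size drawn in $[j,j+1)$, for $j\ge1$, is at most the integral of this function over $[j-1,j)$. Consequently $|G|\le1+S/2+E/4\le S$.

The draws are independent, so $\mathbb E\|G(x)-\mathbb EG(x)\|^2\le\mu[\|\varphi_\theta(x)\|^2]$. Taylor's formula at $\mathbb EG(x)$ concludes. ∎

**Lemma 4.5.** *Let $E'=\min\{E,\mathcal C(\mathbf w)\ell^3\sqrt S\}$. There is a random measure $\nu$ on $\Theta$, jointly distributed with the seed, with $\nu[\,|\theta|\,]\le E'/4$ and $\nu(\Theta)\le E'/\ell$, such that for every input $x$,*
$$\mathbb E\big\|\nu[\varphi_\theta(x)]-f_{\mathbf w}(x)\big\|+\mathbb E\,\nu\big[\|\varphi_\theta(x)\|^2\big]\le C\,\mathrm{pen}(\mathbf w).$$

*Proof.* Write $\mathcal C=\mathcal C(\mathbf w)$, and note that $\mathcal C^2\ell^6/E'\le\mathrm{pen}(\mathbf w)$. If $\rho\le\mathrm{pen}(\mathbf w)$, take $\nu=0$. Otherwise both $\mathcal C\ell^3/\sqrt S$ and $\mathcal C^2\ell^6/E'$ are smaller than $\rho$. As $\mathcal C\ge\rho$, this gives
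$$S>\ell^6,\qquad 1/S<\rho/E'<\ell^{-6}.\tag{11}$$
Recall also that $\ell\ge3$.

Let $M=\lfloor\log(S/8)\rfloor$ and $g_0=0$. For $1\le k\le M$, let $g_k$ be the net of size at most $2^k$ given by Proposition 4.1. All these nets use the same seed. For $0\le k\le M$,
$$\mathbb E\|\rho\,g_k(x)-f_{\mathbf w}(x)\|^2\le C\,\mathcal C^2\ell^4\,2^{-k}.\tag{12}$$
Choose the integer $e_k$ so that $\nu_k=\rho\,2^{-e_k}$ satisfies
$$\frac{E'}{64\,\ell\,2^k}<\nu_k\le\frac{E'}{32\,\ell\,2^k}.$$
Let $\theta_k=(e_k,g_k,g_{k-1})$, and let $\nu$ be the sum over $1\le k\le M$ of the point masses $\nu_k$ at $\theta_k$.

By (11), $|e_k|\le\log S$. Hence $|\theta_k|\le2^{k+1}+2\ell\le S/2$. Since $M\le\ell$, we get $\sum_k\nu_k|\theta_k|\le E'/8$ and $\sum_k\nu_k\le E'/(32\ell)$.

Put $d_k=2^{e_k}(g_k(x)-g_{k-1}(x))$. Then $\sum_k\nu_kd_k=\rho\,g_M(x)$, and (12) gives
$$\sum_{k=1}^M\nu_k\,\mathbb E\|d_k\|^2=\sum_{k=1}^M\frac{\mathbb E\|\rho\,g_k(x)-\rho\,g_{k-1}(x)\|^2}{\nu_k}\le\frac{C\,\mathcal C^2\ell^6}{E'}.\tag{13}$$
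As $\|\mathrm{Proj}\,d_k\|\le\|d_k\|$, this bounds the second term in the statement.

For the first term, use $\|d-\mathrm{Proj}\,d\|=(\|d\|-1)_+\le\|d\|^2$ to get
$$\big\|\nu[\varphi_\theta(x)]-f_{\mathbf w}(x)\big\|\le\|\rho\,g_M(x)-f_{\mathbf w}(x)\|+\sum_k\nu_k\|d_k\|^2 .$$
We conclude with (12), (13) and $2^M\ge S/16$. ∎

Theorem 3.2 follows by taking $G=\mathrm{Draw}(\nu)$. Apply Lemma 4.4 conditionally on $(\omega,\nu)$, then use Lemma 4.5 and the fact that $\mathcal H(y,\cdot)$ is 2-Lipschitz. ∎

#### 4.1.3 Proof of Theorem 3.1

The budgets hold by Lemma 4.4. Fix $\mathbf w$, and condition on the seed and on the measure $\nu$ of Lemma 4.5. The measures $\mu_t$ are then deterministic. Write $\varphi_t(\theta)=\varphi_\theta(x_t)$, and for a positive measure $\mu$ on $\Theta$ define
$$\Psi(\mu)=\mu(\Theta)-\nu[\ln\mu(\theta)].$$
Let $\tilde\mu_t(\theta)=\exp\{-\kappa_t|\theta|-\lambda Q_t(\theta)\}$ for $t\ge0$. We follow $\Psi$ along the sequence $\tilde\mu_0,\mu_1,\tilde\mu_1,\mu_2,\dots$

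*Raising the price.* Put $\kappa=\kappa_t-\kappa_{t-1}\ge0$. Then
$$\Psi(\tilde\mu_{t-1})-\Psi(\mu_t)=\mu_t\big[\exp(\kappa|\theta|)-1\big]-\kappa\,\nu[\,|\theta|\,]\ge\kappa\big(\mu_t[\,|\theta|\,]-\nu[\,|\theta|\,]\big)\ge0 .$$
The last step holds because $\mu_t[\,|\theta|\,]=E/4$ whenever $\kappa>0$.

*Observing a loss.* The increment $b_t=Q_t-Q_{t-1}$ satisfies $|b_t|\le3\|\varphi_t\|\le3$. Since $\lambda=1/18$,
$$\exp(-\lambda b_t)\le1-\lambda b_t+\lambda^2b_t^2\le1-\lambda\big(\langle\gamma_t,\varphi_t\rangle+\tfrac12\|\varphi_t\|^2\big).$$
Therefore
$$\Psi(\tilde\mu_t)-\Psi(\mu_t)\le\lambda\,\nu[b_t]-\lambda\,\mu_t\big[\langle\gamma_t,\varphi_t\rangle+\tfrac12\|\varphi_t\|^2\big].$$

*End points.* Kraft's inequality gives $\Psi(\tilde\mu_0)\le1+E'/4$. For $u>0$, the minimum of $m-u\ln m$ over $m>0$ is $u-u\ln u$. As $\nu(\theta)\le S$ for every $\theta$, it follows that $\Psi(\tilde\mu_T)\ge-\nu(\Theta)\ln S\ge-E'$.

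Summing over $t$ gives
$$\sum_t\mu_t\big[\langle\gamma_t,\varphi_t\rangle+\tfrac12\|\varphi_t\|^2\big]\le\sum_t\nu\big[\langle\gamma_t,\varphi_t\rangle+\|\varphi_t\|^2\big]+18(1+2E').\tag{14}$$

By Lemma 4.4 and convexity, the conditional expected loss at round $t$ is at most
$$\mathcal H(y_t,f_{\mathbf w}(x_t))+\big\langle\gamma_t,\mu_t[\varphi_t]-f_{\mathbf w}(x_t)\big\rangle+\tfrac12\mu_t\big[\|\varphi_t\|^2\big].$$
By (14) and $\|\gamma_t\|\le2$, the conditional regret is thus at most
$$\sum_t\Big(2\big\|\nu[\varphi_t]-f_{\mathbf w}(x_t)\big\|+\nu\big[\|\varphi_t\|^2\big]\Big)+18+36E' .$$
The inputs $x_t$ are deterministic, so Lemma 4.5 bounds the expectation of the sum by $CT\,\mathrm{pen}(\mathbf w)$. Finally, $E'\le S\,\mathrm{pen}(\mathbf w)\le T\,\mathrm{pen}(\mathbf w)$. ∎

### 4.2 Proof of the lower bounds

#### 4.2.1 Proof of Theorem 3.3

We use the tensorized form of Beckner's two-point inequality. Norms are taken under the uniform measure on the cube.

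**Theorem 4.6** (Beckner [22]). *Let $1<p\le2$ and $1/p+1/p'=1$. For $F:\{\pm1\}^d\to\mathbb C$ with Walsh expansion $F(u)=\sum_I\hat F(I)\prod_{i\in I}u_i$,*
$$\Big\|\sum_I\big(\mathrm i\sqrt{p-1}\big)^{|I|}\hat F(I)\prod_{i\in I}u_i\Big\|_{p'}\le\|F\|_p .$$

It implies that a short exchange reveals almost nothing about an oscillating function of an inner product.

**Lemma 4.7.** *Two parties hold independent uniform vectors $v,u\in\{\pm1\}^d$ and run a deterministic protocol, which exchanges $N$ bits. Let $0<\vartheta\le\pi/4$, and let $\psi$ be the conditional expectation of $\cos(\vartheta\langle v,u\rangle)$ given $u$ and the transcript. If $d=4s$, then*
$$\mathbb E\psi^2\le\mathbb P(N>s)+\exp(-s\sin^2\vartheta).$$

*Proof.* Take $p=1+\tan^2\vartheta$, so that $1/p'=\sin^2\vartheta$. We have
$$\exp(\mathrm i\vartheta\langle v,u\rangle)=\cos^d\vartheta\,\prod_{i=1}^d\big(1+\mathrm i\,v_iu_i\tan\vartheta\big).$$
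By Theorem 4.6, the operator $\mathcal MF(u)=\mathbb E_v[F(v)\exp(\mathrm i\vartheta\langle v,u\rangle)]$ therefore has norm at most $\cos^d\vartheta$ from $L^p$ to $L^{p'}$.

The pairs $(v,u)$ that produce a given transcript form a rectangle $\mathcal V\times\mathcal U$ [26]. On this rectangle, $\psi$ is the average of $\cos(\vartheta\langle v',u\rangle)$ over $v'\in\mathcal V$. Hölder's inequality gives
$$\mathbb E\big[|\psi|\,\mathbf 1_{\mathcal V\times\mathcal U}\big]\le\mathbb E_u\big[\mathbf 1_{\mathcal U}\,|\mathcal M\mathbf 1_{\mathcal V}|\big]\le\cos^d\vartheta\;\mathbb P(\mathcal V\times\mathcal U)^{1/p}.$$

Transcripts are prefix-free, so at most $2^s$ of them have length at most $s$. Their probabilities sum to at most 1. A second use of Hölder's inequality gives
$$\mathbb E\big[|\psi|\,\mathbf 1\{N\le s\}\big]\le2^{s/p'}\cos^d\vartheta\le\exp\big((s\ln2-d/2)\sin^2\vartheta\big)\le\exp(-s\sin^2\vartheta).$$
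Since $|\psi|\le1$, the lemma follows. ∎

*The data.* Identify the two classes with $\pm1$, and set
$$d=4s,\qquad m=\big\lfloor\sqrt{d/\ln d}\big\rfloor\ge4,\qquad\vartheta=\pi/m,\qquad a=\frac{\varepsilon}{128\,\tau}.$$
The assumptions on $\tau$ give $4\varepsilon\le a\le1$.

Draw $v,u_1,\dots,u_T$ independently and uniformly in $\{\pm1\}^d$. Let $x_t=(u_t/\sqrt d,\,1)/\sqrt2$ and $Z_t=\langle v,u_t\rangle$. Using independent uniform variables, draw labels $y_t$ with conditional mean $a\cos(\vartheta Z_t)$.

*The competitor.* Let $n=\lceil2\sqrt d/m\rceil$ and $R=(n+\frac12)m$, so that $2\sqrt d\le R\le d$. Consider the $2m$-periodic function equal to $1-2|z|/m$ on $[-m,m]$. Let $\mathrm{tri}$ agree with it on $[-R,R]$ and vanish elsewhere. Then $\mathrm{tri}$ is continuous and piecewise linear, and
$$\mathrm{tri}(z)=\sum_{j=1}^{2n+3}c_j\,\sigma(z-t_j),\qquad|c_j|\le4/m,\quad|t_j|\le R .$$

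The logits $(\varepsilon\,\mathrm{tri}(Z_t),0)$ are computed by a network $\mathbf w=(W_1,W_2)$. The rows of $W_1$ are $\sqrt2\,(\sqrt d\,v,-t_j)$, each of norm at most $2d$. The rows of $W_2$ are $(\varepsilon c_j)_j$ and $0$. For $L=K=2$, definition (1) gives $\mathcal C(\mathbf w)\le4\|W_1\|\|W_2\|$. Hence
$$\mathcal C(\mathbf w)\le32\,\varepsilon\,d\,(2n+3)/m\le C\varepsilon\sqrt s\,\log s\le B,$$
provided $c_0$ is small enough.

On $[-R,R]$ we have $\cos(\vartheta z)=\sin(\frac\pi2\mathrm{tri}(z))$, so $\mathrm{tri}(z)\cos(\vartheta z)\ge\frac2\pi\cos^2(\vartheta z)$. Moreover
$$\mathbb E\cos^2(\vartheta Z_t)=\tfrac12\big(1+\cos^d(2\vartheta)\big)\ge\tfrac12,$$
and $\mathbb P(|Z_t|>R)\le\frac14$ by Chebyshev's inequality. It follows that $\mathbb E[\mathrm{tri}(Z_t)\cos(\vartheta Z_t)]\ge\frac18$.

Now use $\ln(1+\exp(-z))\le\ln2-z/2+z^2/8$ and $a\ge4\varepsilon$:
$$\mathbb E\,\mathcal H(y_t,f_{\mathbf w}(x_t))\le\ln2-\frac{a\varepsilon}{16}+\frac{\varepsilon^2}8\le\ln2-\frac{a\varepsilon}{32}.\tag{15}$$

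*The learner.* Fix $t$. Condition on all the randomness of the learner, on $u_1,\dots,u_{t-1}$, and on the uniform variables that generated the earlier labels. These are independent of $(v,u_t)$. The content of the memory is now a function of $v$, so round $t$ is a deterministic protocol between a party holding $v$ and a party holding $u_t$.

The prediction is a function of $u_t$ and the transcript. Given these, $y_t$ has mean $a\psi$, with $\psi$ as in Lemma 4.7. The conditional expected loss is at least the entropy of $y_t$, which is at least $\ln2-a^2\psi^2$.

Since $\sin\vartheta\ge2/m$, we have $s\sin^2\vartheta\ge d/m^2\ge\ln d$. Lemma 4.7, averaged over the conditioning, gives
$$\mathbb E\,\mathcal H(y_t,\hat z_t)\ge\ln2-a^2\big(\mathbb P(N_t>s)+1/d\big).\tag{16}$$

*Conclusion.* Subtract (15) from (16), sum over $t$, and use $1/d\le\tau$. The regret, averaged over $v$ and the data, is at least
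$$T\Big(\frac{a\varepsilon}{32}-2a^2\tau\Big)=2^{-13}\,\frac{T\varepsilon^2}{\tau}.$$
Some realization of $v$ and of the data gives at least this regret. ∎

The argument allows the memory to know $v$ from the start. It therefore also shows that Theorem 3.2 is optimal up to logarithms.

#### 4.2.2 Proof of Corollary 3.4

*Upper bound.* The empty ensemble has regret at most $T\ln2$, which settles the case where the minimum equals 1. Otherwise $B\le\sqrt T$. Apply Theorem 3.1 with budgets $\min(E,T)$ and $\min(S,T)$, and use $B^2/T\le B/\sqrt T$.

*Lower bound.* It suffices to treat the three terms separately.

For the first term, let $x_1,\dots,x_T$ be orthonormal and let the labels be uniform. Every learner has expected loss at least $T\ln2$. A linear network has $\mathcal C(\mathbf w)=\sqrt2\|W_1\|$. So one with $\mathcal C(\mathbf w)\le B$ has margin $b=\min\{1,B/\sqrt{2T}\}$ on every example, and loss at most $\ln2-b/4$ per round. Hence
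$$R_T\ge cT\min\{1,B/\sqrt T\}.$$
From now on we may assume that $B\le\sqrt T$.

Fix an absolute constant $s_0\ge32$ such that $c_0/(\sqrt s\log s)\ge1/s$ for all $s\ge s_0$. Whenever $s\ge\max\{s_0,B^2\}$, the number $\varepsilon$ of Theorem 3.3 lies in $[1/s,2^{-9}]$.

The second term matters only if $S\le T$. Take $s=\lceil\max\{S,B^2,s_0\}\rceil\le CT$. The learner never uses more than $s$ bits, so Theorem 3.3 applies with $\tau=\varepsilon$. It gives
$$R_T\ge cT\varepsilon\ge cT\min\{1,B/\sqrt S\}/\log T.$$

The third term matters only if $E\le B\sqrt T\le T$. Take $s=\lceil\max\{2^9E,B^2,s_0\}\rceil\le CT$. By Markov's inequality, Theorem 3.3 applies with $\tau=2^{-9}$. It gives
$$R_T\ge cT\varepsilon^2\ge cT\min\{1,B^2/E\}/\log^2T.\qquad∎$$

## References

[1] V. Sze, Y.-H. Chen, T.-J. Yang and J. S. Emer. Efficient processing of deep neural networks: a tutorial and survey. *Proceedings of the IEEE*, 2017.

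[2] M. Rastegari, V. Ordonez, J. Redmon and A. Farhadi. XNOR-Net: ImageNet classification using binary convolutional neural networks. In *ECCV*, 2016.

[3] A. Bulat and G. Tzimiropoulos. XNOR-Net++: improved binary neural networks. arXiv:1909.13863, 2019.

[4] T. Veniat and L. Denoyer. Learning time/memory-efficient deep architectures with budgeted super networks. In *CVPR*, 2018.

[5] S. Teerapittayanon, B. McDanel and H. T. Kung. BranchyNet: fast inference via early exiting from deep neural networks. In *ICPR*, 2016.

[6] A. Chee and S. Loustau. Sparsity regret bounds for XNOR-nets++. Preprint, 2021.

[7] S. Arora, R. Ge, B. Neyshabur and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. In *ICML*, 2018.

[8] D. Hsu, Z. Ji, M. Telgarsky and L. Wang. Generalization bounds via distillation. In *ICLR*, 2021.

[9] H. El Cheairi, D. Gamarnik and R. Mazumder. Theoretical compression bounds for wide multilayer perceptrons. arXiv:2512.06288, 2025.

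[10] S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 2010.

[11] A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. In *NeurIPS*, 2019.

[12] A. Daniely and E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. In *ALT*, 2024.

[13] P. L. Bartlett, D. J. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. In *NeurIPS*, 2017.

[14] A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

[15] A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 2015.

[16] I. Doron-Arad, I. Mehalel and E. Mossel. Online realizable regression and applications for ReLU networks. arXiv:2602.19172, 2026.

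[17] N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM Journal on Computing*, 2009.

[18] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[19] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[20] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 2012.

[21] A. Rao and A. Yehudayoff. Anticoncentration and the exact Gap-Hamming problem. *SIAM Journal on Discrete Mathematics*, 2022.

[22] W. Beckner. Inequalities in Fourier analysis. *Annals of Mathematics*, 102:159–182, 1975.

[23] J.-Y. Audibert. Fast learning rates in statistical inference through aggregation. *Annals of Statistics*, 2009.

[24] P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. In *COLT*, 2015.

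[25] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

[26] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
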